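# How large is the polynomial behind a set of itemsets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequencies of a set of itemsets on $m$ items define a mutual constrained independence (MCI) model, which is a MaxEnt model. When the frequencies are formal variables, this model can be expressed through one root of a single polynomial. We study the least possible degree of this polynomial, which is the maximum likelihood (ML) degree of the model. For every set of itemsets, an explicit determinant gives this degree up to a factor $e^{O(2^m)}$. The degree is $b^{(1+o(1))2^m\sqrt{m/(2\pi)}}$, where $b$ is the golden ratio for the worst set, $b=\sqrt{1+\sqrt2}$ for almost all sets, and $b=\sqrt2$ for the worst downward closed set.

For the set of all itemsets of size at most $k$, with $k\ge2$ fixed, the degree is $m^{((k+1)/2+o(1))\binom mk}$. This gives $m^{(3/4+o(1))m^2}$ for the pairwise (Ising) model. We also show that the ML degree of any log-linear model with $N$ states and positive weights is at least $e^{-7N}$ times the degree of its toric variety.

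*Keywords:* itemset mining, mutual constrained independence, maximum entropy model, maximum likelihood degree, Ising model

## 1. Introduction

MaxEnt models for itemsets are usually fitted by iterative methods. Delacroix, Lenca and Lallich [6] proposed solving the equations once, with formal frequencies, and storing the result. Fitting a model then amounts to finding a root of one polynomial $Q$. They did this for all sets of itemsets on at most four items. For three items, none of their polynomials has degree above 3. They also hoped that small cases would suggest a general formula for the model defined by all itemsets of sizes 1 and 2.

The obstacle they quantify for larger $m$ is the number of cases to store. We look at the size of a single case, and ask three questions:

1. How large can the degree of $Q$ be?
2. How large is it for a typical set of itemsets?
3. How large is it when all itemsets up to a given size are constrained?

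The least possible degree of $Q$ is the ML degree [4] of a log-linear model. It is at most the normalized volume of an associated polytope, with equality if the states carry generic weights [1]. In an MCI model all weights equal 1, and the loss can be total: the independence model has volume $m!$ and ML degree 1. The binary four-cycle has volume 64 and ML degree 13 [1, 8]. Volume computations for hierarchical models, such as those in [5], therefore give only upper bounds.

The loss has been computed for particular families of polytopes [1, 2, 14], and its dependence on the weights is described by Euler stratifications [17]. The closest general lower bound is the theorem of Améndola, Oldekop and Wiesmann [3] that the ML degree of a model is at least that of any of its faces. We know of no earlier general lower bound in terms of the volume, and no earlier asymptotic answer to any of the three questions.

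We determine the logarithm of the degree to first order in all three cases. Section 3 compares the degree with a determinant and answers the first question. Section 4 answers the second. The error term in this comparison is too large for the third question, which section 5 answers by a different method.

## 2. Preliminaries

### *2.1. Notations*

Transactions are vectors $x\in\{0,1\}^m$, itemsets are subsets $I\subset[m]$, and $N=2^m$. We write $x^I=\prod_{i\in I}x_i$ and $\chi_I(x)=\prod_{i\in I}(1-2x_i)$. The transfer matrix of [6] is

$$T=(x^I)_{I,x}=\begin{bmatrix}1&1\\0&1\end{bmatrix}^{\otimes m}.$$

A **constrained set** $\mathcal K$ is a set of itemsets containing the empty itemset, and $T_{\mathcal K}$ consists of the corresponding rows of $T$. Logarithms are natural. We set

$$\Delta(\mathcal K)=\sqrt{\det\left(T_{\mathcal K}T_{\mathcal K}^{\mathsf T}\right)},\qquad \Lambda_m=\sum_{i\le m/2}\binom mi(m-2i)\sim2^m\sqrt{\frac m{2\pi}},$$

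where the estimate follows from the central limit theorem.

### *2.2. Problem statement*

Let $f=(f_I)_{I\in\mathcal K}$ be the frequencies of a positive distribution. The MCI model is the unique positive solution of

$$T_{\mathcal K}\,p=f,\qquad p_x=\prod_{I\in\mathcal K,\ x^I=1}z_I .$$

The columns of $T_{\mathcal K}$ indexed by $\mathcal K$ form a unitriangular matrix, so $p$ and $z$ generate the same field.

**Definition 1.** *Taking the $z_I$ as indeterminates, the **degree** of $\mathcal K$ is $\delta(\mathcal K)=[\mathbb Q(z):\mathbb Q(f)]$.*

By homogeneity, the normalization $f_\emptyset=1$ does not change this number. By the primitive element theorem, it is the least degree of a polynomial $Q$ over $\mathbb Q(f)$ such that all $p_x$ are rational functions of $f$ and one root of $Q$. It is also the number of complex solutions for generic $f$.

### *2.3. Weighted models*

Let $X$ be a finite set and let $W\subset\mathbb R^X$ be an $r$-dimensional space spanned by rational vectors. Let $A$ be a matrix whose rows form a basis of the lattice $W\cap\mathbb Z^X$, with columns $a_x$. The map $\theta\mapsto(e^{\theta\cdot a_x})_x$ identifies $\mathbb C^r/2\pi i\mathbb Z^r$ with the algebraic torus $\exp(W_{\mathbb C})$. For weights $c\in\mathbb C^X$, define on this torus

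$$\Phi_c(u)=\sum_xc_xu_xa_x .$$

A solution of $\Phi_c(u)=b$ is **regular** if the Jacobian is invertible there. The **degree** $\delta(W,c)$ is the largest number of regular solutions over all $b$, which is also the number of solutions for generic $b$. We use the same definition for any Laurent polynomial map from an $r$-dimensional torus to $\mathbb C^r$. If $r=0$, the degree is 1.

When $W$ contains the constants, its **volume** is $V(W)=\sum_B|\det A_B|$, summed over the maximal simplices of any triangulation of the points $a_x$. It is at least $|\det A_B|$ for every set $B$ of $r$ columns.

Let $Y$ be the projective closure of the torus. It consists of finitely many torus orbits, one for each face of the polytope. A point of such an orbit has coordinates $e^{\theta\cdot a_x}$ on the face and 0 elsewhere.

We use three standard facts.

- **(F1)** Multiplying $c$ by an element of the torus does not change $\delta(W,c)$. If $c$ is positive, then $\delta(W,c)\ge1$, because $A\operatorname{diag}(c)A^{\mathsf T}$ is invertible.
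- **(F2)** Regular solutions persist under small perturbations, so the degree is lower semicontinuous under locally uniform convergence. The sets $\{c:\delta(W,c)\ge d\}$ are also constructible. Hence, on an irreducible variety of weights, the maximal degree is attained on a dense Zariski open set.
- **(F3)** If $W$ contains the constants and $c$ has no zero entry, then $\delta(W,c)\le V(W)$. Equality holds if $\Phi_c$ has no zero on $Y$ [1, Corollary 8 and Theorem 13].

When $W$ is the row space of $T_{\mathcal K}$, we may take $A=T_{\mathcal K}$. Then $\delta(\mathcal K)=\delta(W,1)$, and we write $V(\mathcal K)=V(W)$.

## 3. Determinantal approach

### *3.1. The determinant theorem*

**Theorem 1.** *For every constrained set $\mathcal K$ on $m$ items,*

$$11^{-N}\Delta(\mathcal K)\le\delta(\mathcal K)\le2^{N/2}\Delta(\mathcal K).$$

The argument is not specific to itemsets, and it gives the following result at the same time.

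**Theorem 2.** *Let $W\subset\mathbb R^X$ be a rational space of dimension $r$ containing the constants, and let $N=|X|$. For all positive weights $c$,*

$$\delta(W,c)\ge\left(\frac r{eN}\right)^{7r}V(W)\ge e^{-7N}V(W).$$

### *3.2. Proof of the determinant theorem*

*Preliminary step: Counting solutions by integration.* We find a region on which $\Phi_c$ has a large Jacobian and a small image, so that it must cover its image many times. Write $\Delta^2=\det(AA^{\mathsf T})$ and $c_B=\prod_{x\in B}c_x$. Sums over $B$ run over the $r$-subsets of $X$.

**Lemma 1.** *If $0<c_x\le1$ for all $x$, then*

$$\delta(W,c)\ge\frac{r!}{\Delta^3}\left(\frac2{eN}\right)^r\sum_B(\det A_B)^4c_B^2 .$$

*Proof.* Let $C=\{\xi\in\mathbb R^r:|\xi\cdot a_x|\le1/2\text{ for all }x\}$ and $U=C+i[0,2\pi)^r$. Every central section of the unit cube has volume at least 1 [18]. As $A^{\mathsf T}$ multiplies volumes by $\Delta$, we get $\operatorname{Vol}(C)\ge1/\Delta$.

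By the Cauchy–Binet formula, the Jacobian determinant of $\Phi_c$ with respect to $\theta$ is

$$J(\theta)=\sum_B(\det A_B)^2c_B\,e^{\theta\cdot a_B},\qquad a_B=\sum_{x\in B}a_x .$$

All coefficients are positive, so terms with the same exponent cannot cancel. Parseval's identity in the imaginary directions gives

$$\int_U|J|^2\ge(2\pi)^r\sum_B(\det A_B)^4c_B^2\int_Ce^{2\xi\cdot a_B}\,d\xi\ge\frac{(2\pi)^r}\Delta\sum_B(\det A_B)^4c_B^2 .$$

The last step uses $C=-C$ and $\cosh\ge1$.

On $U$, the vector $(c_xu_x)_x$ has squared norm at most $eN$. The matrix $A$ maps this complex ball onto an ellipsoid of volume $\Delta^2(\pi eN)^r/r!$. The real Jacobian of $\Phi_c$ is $|J|^2$, so the area formula gives

$$\int_U|J|^2\le\delta(W,c)\,\Delta^2\,\frac{(\pi eN)^r}{r!}.$$

Comparing the two bounds proves the lemma. □

*Proof of Theorem 1.* Let $r=|\mathcal K|$ and $M=\binom Nr\le(eN/r)^r$. Since $\sum_B(\det A_B)^2=\Delta^2$, fact (F3) and the Cauchy–Schwarz inequality give $\delta\le V\le M^{1/2}\Delta\le2^{N/2}\Delta$.

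Cauchy–Schwarz also gives $\sum_B(\det A_B)^4\ge\Delta^4/M$. Lemma 1 and $r!\ge(r/e)^r$ then yield

$$\delta\ge\Delta\left(\frac{2r^2}{e^3N^2}\right)^r .$$

The function $t\log(2t^2/e^3)$ decreases on $(0,1]$. So the last factor is at least $(2/e^3)^N\ge11^{-N}$. □

*Proof of Theorem 2.* Take the regular subdivision given by the upper hull of the heights $\log c_x$, and refine it to a triangulation. One of its simplices $B$ satisfies $|\det A_B|\ge V/M$, where $M=\binom Nr$. There is $w\in W$ with $\log c\le w$ and equality on $B$. By (F1), we may replace $c$ by $ce^{-w}$.

We keep only this $B$ in Lemma 1 and use $\Delta\le M^{1/2}V$. This gives

$$\delta(W,c)\ge\left(\frac2e\right)^r\left(\frac r{eN}\right)^rM^{-11/2}\,V .$$

The result follows from $2/e\ge e^{-1/2}$ and $M\le(eN/r)^r\le e^N$. □

### *3.3. Particular constrained sets*

Let $\varphi=(1+\sqrt5)/2$. The implied constants below are absolute.

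**Theorem 3.**

1. *The largest degree of a constrained set on $m$ items is $\varphi^{\Lambda_m}e^{O(N)}$.*
2. *If $\mathcal K$ is downward closed, then $\delta(\mathcal K)=e^{O(N)}\prod_{I\in\mathcal K}2^{m/2-|I|}$. The largest degree of such a set is $(\sqrt2)^{\Lambda_m}e^{O(N)}$.*

*Proof.* By Theorem 1, it suffices to estimate $\Delta$. We extend its definition to sets which may omit $\emptyset$. Adding $\emptyset$ multiplies $\Delta$ by the distance from the all-ones row to the span of the other rows. Those rows vanish at $x=0$, so this distance lies in $[1,\sqrt N]$.

The matrix $TT^{\mathsf T}=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]^{\otimes m}$ has eigenvalues $\varphi^{2(m-2i)}$ with multiplicities $\binom mi$. The product of those above 1 is $\varphi^{2\Lambda_m}$. Interlacing gives $\Delta(\mathcal K)\le\varphi^{\Lambda_m}$. Conversely, summing over all $2^N$ sets of rows,

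$$\sum_{\mathcal K}\Delta(\mathcal K)^2=\det\left(\mathrm{Id}+TT^{\mathsf T}\right)\ge\varphi^{2\Lambda_m}.$$

Hence some set has $\Delta(\mathcal K)\ge2^{-N/2}\varphi^{\Lambda_m}$, which proves the first statement.

Next, $\chi_I$ equals $(-2)^{|I|}x^I$ plus monomials indexed by proper subsets of $I$. The $\chi_I$ are orthogonal, with norm $\sqrt N$. For a downward closed set, it follows that

$$\Delta(\mathcal K)=\prod_{I\in\mathcal K}2^{m/2-|I|}.\tag{1}$$

This is largest for $\mathcal K=\{I:|I|\le m/2\}$, where it equals $2^{\Lambda_m/2}$. □

## 4. Typical constrained sets

### *4.1. The typical degree*

Let $\sigma=1+\sqrt2$.

**Theorem 4.** *If $\mathcal K$ is uniformly distributed among the $2^{N-1}$ constrained sets, then*

$$\frac{\log\delta(\mathcal K)}{\Lambda_m}\longrightarrow\frac12\log\sigma\quad\text{in probability as }m\to\infty .$$

As $\sqrt2<\sqrt\sigma<\varphi$, almost all constrained sets have a much larger degree than every downward closed set, and a much smaller degree than the worst set.

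### *4.2. Proof of the theorem*

By the first paragraph of the proof of Theorem 3, we may estimate $\Delta(\mathcal K)$ with every itemset, including $\emptyset$, chosen independently with probability $1/2$. In this section we identify itemsets with elements of $\mathbb F_2^m$.

*Preliminary step: Sampling polynomials of low degree.* The next lemma is close to known results on random restrictions of Fourier matrices [7]. Its use of symmetry to bound influences follows the proof that Reed–Muller codes achieve capacity on erasure channels [11].

**Lemma 2.** *Let $d=d(m)$ be even and let $P$ be the orthogonal projection onto the span of the $\chi_S$ with $|S|\le d$. Suppose that $\operatorname{rank}(P)/N\to\rho<1/2$. Then, with probability tending to 1, the principal submatrix $P_{\mathcal K}$ has at least $(\rho-o(1))N$ eigenvalues above $1/m$.*

*Proof.* Let $w_x$ be the columns of $P$, so that $\sum_xw_xw_x^{\mathsf T}=P$. Fix $t\in(0,1)$. For a set $L$, define on the range of $P$

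$$C_L=\sum_{x\in L}w_xw_x^{\mathsf T},\qquad G_L=(C_L+t)^{-1}.$$

The nonzero eigenvalues of $C_{\mathcal K}$ and $P_{\mathcal K}$ coincide. Put $Z_x=w_x^{\mathsf T}G_{\mathcal K\setminus\{x\}}w_x\in[0,1/t]$. By translation invariance, all $Z_x$ have the law of $Z=Z_0$.

The Sherman–Morrison formula shows that $w_x^{\mathsf T}G_{\mathcal K}w_x$ equals $Z_x/(1+Z_x)$ if $x\in\mathcal K$, and $Z_x$ otherwise. Since $\operatorname{tr}(C_{\mathcal K}G_{\mathcal K})\le\operatorname{rank}(P)$, we obtain

$$\mathbb E\frac Z{1+Z}\le2\rho+o(1),\qquad\mathbb E\operatorname{tr}G_{\mathcal K}\le N\,\mathbb EZ.\tag{2}$$

We claim that $\operatorname{Var}Z\to0$. For $y\ne0$, let $L=\mathcal K\setminus\{0,y\}$. Adding $y$ to $L$ decreases $Z$ by

$$\partial_y=\frac{(w_0^{\mathsf T}G_Lw_y)^2}{1+w_y^{\mathsf T}G_Lw_y}\in[0,1/t].$$

The sum of the $\partial_y$ over nonzero $y\notin\mathcal K$ is at most $\|G_{\mathcal K\setminus\{0\}}w_0\|^2\le t^{-2}$. As $\partial_y$ does not depend on whether $y\in\mathcal K$, this gives $\sum_y\mathbb E\partial_y\le2t^{-2}$.

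Identify $\mathbb F_2^m$ with $\mathbb F_2^{m+1}/\langle(1,\dots,1)\rangle$. Characters then correspond to even subsets of $[m+1]$. As $d$ is even, those defining $P$ are exactly the even subsets of size at most $d$. Thus all permutations of the $m+1$ coordinates preserve $P$ and fix 0. Every other orbit has at least $m$ elements, so $\mathbb E\partial_y\le2/(t^2m)$.

Talagrand's inequality [16, Theorem 1.5] states that, for an absolute constant $C$,

$$\operatorname{Var}Z\le C\sum_y\frac{\|\partial_y\|_2^2}{1+\log(\|\partial_y\|_2/\|\partial_y\|_1)}.$$

The terms with $\|\partial_y\|_2\le m^{1/4}\|\partial_y\|_1$ sum to at most $m^{1/2}\sum_y\|\partial_y\|_1^2=O_t(m^{-1/2})$. The others sum to $O_t(1/\log m)$, because $\|\partial_y\|_2^2\le\|\partial_y\|_1/t$. This proves the claim.

The first inequality in (2) now gives $\mathbb EZ\le2\rho/(1-2\rho)+o(1)$. The number of eigenvalues of $C_{\mathcal K}$ in $[0,t]$ is at most $2t\operatorname{tr}G_{\mathcal K}$. Its expectation is therefore at most $(4t\rho/(1-2\rho)+o(1))N$. Since $t$ is arbitrary, the expected number in $[0,1/m]$ is $o(N)$. Markov's inequality completes the proof. □

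*Proof of Theorem 4.* Let $\Gamma=\left[\begin{smallmatrix}\sqrt2&1\\1&\sqrt2\end{smallmatrix}\right]^{\otimes m}$, so that $\Gamma\chi_S=\sigma^{m-2|S|}\chi_S$. We obtain $TT^{\mathsf T}$ from $\Gamma$ by multiplying row $I$ and column $I$ by $2^{(m-2|I|)/4}$, for every $I$. Hence

$$\log\Delta(\mathcal K)=\frac12\log\det\Gamma_{\mathcal K}+\frac{\log2}4\sum_{I\in\mathcal K}(m-2|I|).$$

The last sum has mean 0 and variance $mN/4$, so it is negligible. Interlacing gives $\log\det\Gamma_{\mathcal K}\le\Lambda_m\log\sigma$. It remains to prove a matching lower bound.

Let $F(y)$ be the probability that a standard normal variable exceeds $y$. Let $N\nu(y)$ be the number of eigenvalues of $\Gamma_{\mathcal K}$ which are at least $\sigma^{y\sqrt m}$. Fix $y'>y\ge0$, and take the largest even $d$ with $m-2d\ge y'\sqrt m$. Then $\Gamma\succeq\sigma^{y'\sqrt m}P$, and Lemma 2 applies with $\rho=F(y')$. Letting $y'$ decrease to $y$, we get $\nu(y)\ge F(y)-o(1)$ in probability.

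Both functions are monotone, so we may approximate their integrals from below using finitely many values of $y$. The eigenvalues above 1 thus contribute to $\log\det\Gamma_{\mathcal K}$ the amount

$$N\sqrt m\,\log\sigma\int_0^\infty\nu(y)\,dy\ge(1-o(1))\,N\sqrt{\frac m{2\pi}}\,\log\sigma .$$

Since $|\mathcal K|=N/2+o(N)$ and $\nu(0)\ge1/2-o(1)$, only $o(N)$ eigenvalues lie below 1. By interlacing, they are bounded below by the same number of smallest eigenvalues of $\Gamma$. As $\sum_S(m-2|S|)^2=mN$, Cauchy–Schwarz shows that they contribute at least $-o(N\sqrt m)$. We conclude with Theorem 1. □

## 5. Itemsets of bounded size

### *5.1. Statement of the results*

Let $\mathcal K_{m,k}$ be the set of all itemsets of size at most $k$ on $m$ items, and let $\delta_{m,k}=\delta(\mathcal K_{m,k})$.

**Theorem 5.** *Let $1\le k\le m$, $r=|\mathcal K_{m,k}|$ and $s=\sum_{I\in\mathcal K_{m,k}}|I|$. Then*

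$$2^{-s}\sqrt{\frac{(r-1)!}{m^{r-1}}}\ \le\ \prod_{i=0}^{m-1}V(\mathcal K_{i,k-1})\ \le\ \delta_{m,k}\ \le\ 2^{-s}(70\,mr)^{r/2}.$$

Thus $\log\delta_{m,k}=\frac r2\log r-s\log2+O(r\log m)$ for $m\ge2$, uniformly in $k$. For fixed $k$, this error is as large as the main term. When $k=1$ the degree is 1, and the lower bound is the accurate one. For every fixed $k\ge2$, it is the upper bound that is accurate.

**Theorem 6.** *For fixed $k\ge2$, as $m\to\infty$,*

$$\log\delta_{m,k}=\binom mk\left(\frac{k+1}2\log m+O_k(\log\log m)\right).$$

*In particular, the pairwise model has degree $m^{(3/4+o(1))m^2}$.*

### *5.2. A product inequality*

Both proofs split the model into blocks, in such a way that the parameters of earlier blocks act as adjustable weights for later ones. The first factor in the following inequality is the degree of a face, which is the lower bound of [3].

**Lemma 3.** *Let $E\in W$ have level sets $X_0,\dots,X_\ell$, with values $e_0<\dots<e_\ell$. Let $W_i$ consist of the restrictions to $X_i$ of the functions in $W$ which vanish on $X_0\cup\dots\cup X_{i-1}$. Then*

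$$\delta(W,1)\ge\prod_{i=0}^\ell\delta_i,\qquad\text{where }\delta_i=\max_{H\in W_{\mathbb C}}\delta\left(W_i,e^H|_{X_i}\right)\ge1 .$$

*Proof.* Choose a basis $\mathcal B_0\cup\dots\cup\mathcal B_\ell$ of $W$ such that $\mathcal B_i$ vanishes on the earlier level sets and restricts to a basis of $W_i$. Consider the map with components

$$e^{\tau e_i}\sum_xu_xe^{-\tau E(x)}w(x),\qquad w\in\mathcal B_i,\quad 0\le i\le\ell .$$

It differs from $\Phi_1$ by a translation of the torus and a linear automorphism of the target, so it has the same degree. As $\tau\to\infty$, it converges to the map $\Psi$ with components $\sum_{x\in X_i}u_xw(x)$. By (F2), it suffices to bound $\deg\Psi$ from below.

Let $\mathbb T_i$ be the restriction of the torus to $X_0\cup\dots\cup X_i$. The blocks $0,\dots,i$ of $\Psi$ define a map $\Psi_i$ on $\mathbb T_i$, with $\dim\mathbb T_i$ components. By (F1), $\deg\Psi_0=\delta_0$. We show that $\deg\Psi_i\ge\delta_i\deg\Psi_{i-1}$.

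The fibers of $\mathbb T_i\to\mathbb T_{i-1}$ are finite unions of cosets of $\exp(W_{i,\mathbb C})$. On the coset through $u$, block $i$ has degree $\delta(W_i,u|_{X_i})$. By (F2), this equals $\delta_i$ for generic $u$. So there is a dense Zariski open set $O\subset\mathbb T_{i-1}$ over each point of which some coset has degree $\delta_i$.

For a generic right-hand side, all solutions for $\Psi_{i-1}$ are regular and lie in $O$. For a generic right-hand side of block $i$, each of them has at least $\delta_i$ extensions which are regular along the fiber. The Jacobian is block triangular, so these are regular solutions for $\Psi_i$. □

### *5.3. Proof of Theorem 5*

*Preliminary step 1: Volumes.* We need the following estimates, which come from classical inequalities. Let $\mathcal K$ be downward closed, with $r$ itemsets of total size $s$. Let $\mathcal P_{\mathcal K}\subset\mathbb R^{r-1}$ be the convex hull of the vectors $(\chi_I(x))_{I\in\mathcal K\setminus\{\emptyset\}}$. The change of basis used for (1) gives

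$$V(\mathcal K)=2^{-s}(r-1)!\operatorname{Vol}(\mathcal P_{\mathcal K}).\tag{3}$$

The volume is at least the largest maximal minor of $T_{\mathcal K}$. By (1),

$$V(\mathcal K)\ge\Delta(\mathcal K)\binom Nr^{-1/2}\ge2^{-s}\sqrt{r!}.\tag{4}$$

Now suppose $n=r-1\ge1$. Let $\mathbb B$ be the unit ball of $\mathbb R^n$ and $g$ a standard Gaussian vector. Urysohn's inequality [15] and the usual bound for a maximum of $N$ Gaussian variables give

$$\left(\frac{\operatorname{Vol}\mathcal P_{\mathcal K}}{\operatorname{Vol}\mathbb B}\right)^{1/n}\le\frac{\mathbb E\max_{v\in\mathcal P_{\mathcal K}}g\cdot v}{\mathbb E\|g\|}\le\frac{\sqrt{2n\log N}}{\sqrt{n/2}}\le2\sqrt m .$$

Using $\operatorname{Vol}\mathbb B\le(2\pi e/n)^{n/2}$ and $n!\le n^n$ in (3), we obtain

$$V(\mathcal K)\le2^{-s}(70\,mr)^{r/2}.\tag{5}$$

*Preliminary step 2: Weights of one degree higher.*

**Lemma 4.** *Let $W$ be the space of polynomials of degree at most $k-1$ on $\{0,1\}^i$. There is a polynomial $H$ of degree at most $k$ such that $\delta(W,e^H)=V(W)$.*

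*Proof.* Let $h=\sum_{|I|\le k}h_Ix^I$ have real coefficients which are linearly independent over $\mathbb Q$. Suppose that $h$ agrees with an element of $W$ on a set $B$.

The space $W|_B$ is defined by rational linear equations. Each of them holds for $h$, and hence for every monomial of degree at most $k$. So $W|_B$ contains 1 and is stable under multiplication by every coordinate. It is therefore all of $\mathbb R^B$, and the columns $a_x$ with $x\in B$ are independent. This shows that the heights $h$ induce a triangulation.

We now apply the polyhedral deformation of [10]. For each maximal simplex $B$, take $w_B\in W$ such that $h-w_B$ is zero on $B$ and negative elsewhere. After the substitution $u=u'e^{-\tau w_B}$, the map $\Phi_{e^{\tau h}}$ converges to $\sum_{x\in B}u'_xa_x$ as $\tau\to\infty$.

A generic point has $|\det A_B|$ regular preimages under this limit, and they persist for large $\tau$. Different simplices give different solutions, because the $w_B$ are distinct. We obtain $V(W)$ regular solutions for $H=\tau h$, and (F3) gives equality. □

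*Proof of Theorem 5.* The upper bound follows from (F3) and (5).

Apply Lemma 3 with $E=x_m$. The spaces $W_0$ and $W_1$ consist of the polynomials in the other items of degrees at most $k$ and $k-1$ respectively. Lemma 4 gives

$$\delta_{m,k}\ge\delta_{m-1,k}\,V(\mathcal K_{m-1,k-1}).$$

Iterating from $\delta_{0,k}=1$ proves the middle inequality.

Classify the nonempty itemsets of $\mathcal K_{m,k}$ by their last item. The numbers $r_i=|\mathcal K_{i,k-1}|$ then sum to $r-1$, and the corresponding total sizes sum to at most $s$. The multinomial theorem gives $\prod_ir_i!\ge(r-1)!/m^{r-1}$. The first inequality follows from (4). □

### *5.4. Proof of Theorem 6*

Adding one item at a time loses a factor of about $\sqrt m$ per constraint. To avoid this, we use blocks in which $k$ large groups of items interact. A small proportion of the items is reserved to produce good weights for these blocks, much as hidden units do in a Boltzmann machine.

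*Preliminary step 1: The block.* Take $k$ disjoint groups of $j\ge1$ items. Let $\mathcal K_\square$ consist of the itemsets with at most one item in each group. Let $W_\square$ be its row space, of dimension $n=(j+1)^k$.

**Lemma 5.** *There is $\kappa>0$, depending only on $k$, such that $V(W_\square)\ge\left(\kappa(j+1)^{(k+1)/2}\right)^{n-1}$.*

*Proof.* Let $\theta$ be a real combination of the $\chi_I$ with $I\in\mathcal K_\square\setminus\{\emptyset\}$. Write $\theta=\theta_0+\sum_{i=1}^j\chi_{\{i\}}\theta_i$, where $1,\dots,j$ are the items of the first group. Each $\theta_i$ depends only on the other groups, has degree at most $k-1$, and has at most $n'=(j+1)^{k-1}$ terms. Moreover, $\theta_0$ has mean zero.

Maximizing over the first group and averaging over the others gives $\max\theta\ge\sum_{i\ge1}\mathbb E|\theta_i|$. We also have $\max\theta\ge\max\theta_0\ge\frac12\mathbb E|\theta_0|$.

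A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\mathbb E|f|\ge3^{-d}(\mathbb Ef^2)^{1/2}$ [13, Chapter 9]. By Cauchy–Schwarz, $\max\theta$ is therefore at least $3^{-k}/\sqrt{n'}$ times the sum of the absolute values of the coefficients of $\theta$.

Comparing support functions, $\mathcal P_{\mathcal K_\square}$ contains a cube of half-side $3^{-k}/\sqrt{n'}$. We conclude from (3), since $s\le k(n-1)$. □

*Preliminary step 2: Encodings with independent differences.* Put $R=2(j+1)$ and $D=24k(j+1)$. The next lemma is a variant of the subspace designs of [9].

**Lemma 6.** *There are sums of coordinates $L_1,\dots,L_D$ on $\{0,1\}^{kj}$ and bits $\varepsilon_{\beta,i}$, for $\beta\in[R]$ and $i\in[D]$, with the following property. Define $\psi_\beta(v)\in\{0,1\}^D$ by*

$$\psi_\beta(v)_i=\left\lfloor\frac{L_i(v)+\varepsilon_{\beta,i}}2\right\rfloor\bmod2 .$$

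*For every choice of pairs $v_\beta\ne v'_\beta$, the $R$ vectors $\psi_\beta(v_\beta)-\psi_\beta(v'_\beta)$ have rank greater than $R/2$ over $\mathbb Q$.*

*Proof.* Take for each $L_i$ the sum over an independent uniformly random set of coordinates. For a given nonzero $v-v'$ modulo 2, Hoeffding's inequality bounds by $e^{-D/8}$ the probability that fewer than $D/4$ of the differences $L_i(v)-L_i(v')$ are odd. As $2^{kj}e^{-D/8}<1$, we can fix the $L_i$ so that every pair $v\ne v'$ has at least $D/4$ odd differences.

Now choose the bits independently and uniformly, and fix the pairs. If $L_i(v_\beta)-L_i(v'_\beta)$ is odd, changing $\varepsilon_{\beta,i}$ changes exactly one of $\psi_\beta(v_\beta)_i$ and $\psi_\beta(v'_\beta)_i$. Thus each difference vector has at least $D/4$ independent coordinates which are uniform on two values.

A vector in a subspace of dimension $d$ is determined by $d$ suitable coordinates. As in [12], each difference vector therefore lies in a given subspace of dimension at most $R/2$ with probability at most $2^{R/2-D/4}$.

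The $R$ vectors are independent random vectors. If their rank is at most $R/2$, then at least $R/2$ of them lie in the span of their predecessors, which has dimension at most $R/2$. A union bound over the pairs and over these indices bounds the probability of failure by

$$2^{2kjR}\,2^R\,2^{(R/2-D/4)R/2}<1 .\qquad\square$$

*Preliminary step 3: Weights which attain the volume.*

**Lemma 7.** *There are vectors $t_\alpha\in\mathbb R^D$ and nonzero complex numbers $\lambda_{\alpha\beta}$, for $\alpha\in[R]^{k-1}$ and $\beta\in[R]$, such that the weights*

$$c_v=\sum_{\alpha,\beta}\lambda_{\alpha\beta}\,e^{t_\alpha\cdot\psi_\beta(v)}\tag{6}$$

*satisfy $\delta(W_\square,c)=V(W_\square)$.*

*Proof.* Let $t_\alpha=\tau\gamma_\alpha$, where the coordinates of all the $\gamma_\alpha$ together are linearly independent over $\mathbb Q$. We claim that, for large $\tau$, the $R^k$ linear forms $\sum_ve^{t_\alpha\cdot\psi_\beta(v)}u_v$ have no common zero on $Y$.

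Suppose that $u$ is a common zero. There is $\xi\in\mathbb R^n$ with $|u_v|=e^{\xi\cdot a_v}$ on the support of $u$. In a vanishing sum of at most $2^{kj}$ nonzero terms, the two largest moduli differ by a factor of at most $2^{kj}$. For each $(\alpha,\beta)$, we thus obtain a pair $v\ne v'$ such that

$$\left|\xi\cdot(a_v-a_{v'})+\tau\,\gamma_\alpha\cdot\left(\psi_\beta(v)-\psi_\beta(v')\right)\right|\le kj .\tag{7}$$

Apply Lemma 6 for each $\alpha$. The numbers $\gamma_\alpha\cdot(\psi_\beta(v)-\psi_\beta(v'))$ span a $\mathbb Q$-space of dimension greater than $R^k/2\ge n$. The vectors $a_v-a_{v'}$ lie in $\mathbb Z^n$. So some integer relation holds among the vectors and fails among the numbers.

Combining the inequalities (7) with this relation eliminates $\xi$ and bounds $\tau$. There are finitely many choices of pairs, and we may fix one relation for each. The bound is then uniform, which proves the claim.

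Fix a large $\tau$. By Bertini's theorem, a generic combination of the linear forms has no singular zero on any torus orbit of $Y$. The value of this combination and its derivatives along an orbit are the sums $\sum_vc_vu_vw(v)$ with $w\in W_\square$. Hence $\Phi_c$ has no zero on $Y$. For generic coefficients, all $\lambda_{\alpha\beta}$ and all $c_v$ are nonzero, so (F3) applies. □

*Proof of Theorem 6.* The upper bound follows from Theorem 5, as $r=\binom mk(1+O(1/m))$ and $\log r=k\log m+O(1)$.

For the lower bound, let $q=\lceil\log^2m\rceil$ and divide the items as follows:

- $q$ **groups**, each made of a switch $y_g$ and $j$ items $x_{g,1},\dots,x_{g,j}$;
- $k$ **selectors**, each made of $R$ items;
- $D$ **counters**, each made of $\lceil\log_2(kj+2)\rceil$ items $h_{i,0},h_{i,1},\dots$;
- any remaining items.

We call the last three kinds auxiliary. The selectors and counters use at most $C_k(j+1)\log m$ items. We can therefore take $j+1=\lfloor m/(q+C_k\log m)\rfloor$.

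Let $W$ be the space of polynomials of degree at most $k$. We apply Lemma 3 to the quadratic function

$$E=\sum_{g=1}^q2^{g-1}y_g+2^q\sum_{g,i}x_{g,i}(1-y_g).$$

Its first $2^q$ level sets are indexed by the subsets $S\subset[q]$. The set $X_S$ consists of the transactions in which exactly the switches of $S$ are on and all groups outside $S$ are zero. The level sets preceding $X_S$ include all $X_{S'}$ with $S'\subsetneq S$, and none with $S'\supset S$.

Fix $S$ with $|S|=k$, and let $v=(x_{g,i})_{g\in S,\,i\le j}$. We claim that the block space $W_S$ is $W_\square$ in the variables $v$, with no dependence on the auxiliary items.

A product of one item from each group of $S$, switches allowed, vanishes on the earlier level sets. The restrictions of these products span $W_\square$. Conversely, let $w\in W$ vanish on the earlier level sets. For $x\in X_S$, let $x_{S'}$ be obtained by setting to zero the groups in $S\setminus S'$, including their switches. Then

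$$w(x)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}w(x_{S'}).$$

This sum cancels every monomial which misses a group of $S$. As $w$ has degree at most $k$, the remaining monomials are the products just described. This proves the claim.

It follows that weights $e^H$ on $X_S$ enter the block only through their sums over the auxiliary items. We choose $H$ so that these sums approach (6).

For $\alpha\in[R]^{k-1}$, let $e_\alpha$ be the product of the items which $\alpha$ picks in the first $k-1$ selectors. Let $e'_\beta$ be item $\beta$ of the last selector. Let $n_1,\dots,n_k$ be the sums of the items in each selector. Define

$$\Pi=\sum_{l=1}^k(n_l-1)^2+\sum_{i=1}^D\Big(L_i(v)+\sum_\beta\varepsilon_{\beta,i}e'_\beta-\sum_l2^lh_{i,l}\Big)^2,$$

$$H=\sum_{\alpha,\beta}(\log\lambda_{\alpha\beta})\,e_\alpha e'_\beta+\sum_{\alpha,i}t_{\alpha,i}\,e_\alpha h_{i,1}-\eta\,\Pi .$$

As $k\ge2$, the polynomial $H$ has degree at most $k$.

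For given $v$, the function $\Pi$ vanishes exactly when the selectors pick one pair $(\alpha,\beta)$ and each counter holds $L_i(v)+\varepsilon_{\beta,i}$ in binary. In that case $h_{i,1}=\psi_\beta(v)_i$. As $\eta\to\infty$, the sum of $e^H$ over the auxiliary items therefore converges to $c_v$, times a constant which accounts for the remaining items.

By (F2) and Lemma 7, the factor of $X_S$ in Lemma 3 is at least $V(W_\square)$. There are $\binom qk$ such factors, and all others are at least 1. Lemma 5 gives

$$\log\delta_{m,k}\ge\binom qk\left((j+1)^k-1\right)\left(\frac{k+1}2\log(j+1)-O_k(1)\right).$$

The product of the first two factors is $\binom mk(1-O_k(1/\log m))$, and $\log(j+1)=\log m-O_k(\log\log m)$. This proves the lower bound. □

## 6. Scope and limits of the results

The degree $\delta(\mathcal K)$ concerns formal, or generic, frequencies, which is the setting of the stored formulas in [6]. Particular numerical frequencies may give models of much lower degree. Our bounds do not limit numerical fitting, and they do not by themselves exclude formulas built from many successive algebraic operations.

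Theorems 3 and 4 are asymptotic. Their main terms exceed the error of Theorem 1 only by a factor of order $\sqrt m$, so they say little for small $m$. The proof of Theorem 3 also does not exhibit a set attaining the golden ratio. For sparse constrained sets other than the $\mathcal K_{m,k}$, the error $e^{O(N)}$ can exceed the determinant, and we have no general formula.

Theorem 5 is informative for small $m$. The set $\mathcal K_{i,1}$ corresponds to a cube of volume $i!$, so

$$\delta_{m,2}\ge1!\,2!\cdots(m-1)! .$$

A polynomial $Q$ for the pairwise model thus has degree at least $34{,}560$ on six items, and more than $10^{21}$ on ten.

## 7. Conclusion

How large is the polynomial behind a set of itemsets? Up to a factor exponential in the number of possible transactions, its degree is the square root of the Gram determinant of the constrained rows of the transfer matrix. The logarithm of the degree has order $2^m\sqrt m$ in the worst case, the typical case and the worst downward closed case, with a different explicit constant in each.

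The algebraic method for MCI models is therefore limited by the size of each formula as well as by the number of formulas. This already happens with pairwise constraints, where the degree grows from 1 for the independence model to $m^{(3/4+o(1))m^2}$.
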